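# The limits of ADMM for distributed averaging: Order-optimal time constants and the gap to general algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how far tuning can accelerate the ADMM averaging algorithms of Ghadimi, Teixeira, Rabbat and Johansson. Speed is measured by the smallest $\tau\ge1$ such that the relative root-mean-square error after $t$ communication rounds is at most $5e^{-t/\tau}$ for all $t$ and all inputs. We allow both of their formulations, any nonnegative weights, rescaled data, any constant step-size and any constant relaxation parameter in $(0,2]$, with zero initialization. On every connected graph the best $\tau$ equals, up to absolute constants, the sum of a concentration length and the maximum variance unfolding radius. A quasi-convex program yields weights that attain this order. Consequently, no distributed algorithm improves on the best ADMM time constant by more than a factor $O(\sqrt{\log n/\log\log n})$ on any $n$-node graph. We construct graphs on which this factor is attained. On planar graphs only a constant factor can be gained.**

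## I. Introduction

Distributed averaging is a basic step in networked estimation, control and optimization. Every node holds a number, and all nodes must approximate the mean by exchanging messages with their neighbors [1]. The classical linear iteration has been accelerated by optimizing its weights [2], by adding memory [3], and by applying the alternating direction method of multipliers (ADMM) [4]–[7].

Ghadimi et al. [5] introduced an unusually flexible family of ADMM algorithms. Agreement is enforced through edge or node variables, and the two ends of a link may use different weights. In addition, their Lemma 2 rescales the initial values so that the weighted degrees become free design parameters. They tune this family under a structural assumption on the weights, and find in simulations that it beats several competitors. This leaves two questions. How fast is the best member of the family on a given graph? How much faster can an arbitrary algorithm be?

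The asymptotic convergence factor cannot settle these questions. Flooding has factor zero, and extreme rescalings can make the factor of a linear iteration arbitrarily small while leaving a long transient [8]. We therefore use a time constant that bounds the error in every round.

The closest earlier results are stated in terms of the diameter. Jung, Shah and Shin [9] construct lifted chains that mix in time $O(\operatorname{diam}\mathcal G)$. Olesker-Taylor and Zanetti [10] construct a reversible chain whose stationary probabilities are at least $(1-\varepsilon)/n$ and whose spectral gap is at least of order $\varepsilon/(\operatorname{diam}\mathcal G)^2$. Used as ADMM weights, their chain gives a time constant $O(\operatorname{diam}\mathcal G)$. This bound can be too large by a factor of order $\log n$.

We identify two graph parameters, $\ell$ and $\sigma$, such that the best time constant of constant-parameter, zero-initialized ADMM is
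$$\tau_{\rm ADMM}=\Theta(\ell+\sigma)$$
on every connected graph. The lower bound does not need the structural assumption of [5]. For fixed $\varepsilon\le1/2$, the same analysis replaces the diameter bound of [10] by the exact order of the optimal gap. We then compare with the best time constant $\tau_{\rm opt}$ of any distributed algorithm and prove that
$$\max_{\mathcal G\text{ on }n\text{ nodes}}\ \frac{\tau_{\rm ADMM}}{\tau_{\rm opt}}=\Theta\left(\sqrt{\frac{\log n}{\log\log n}}\right).$$
The upper bound here uses a comparison of Euclidean and real-valued Lipschitz maps, whose sharp order was recently obtained by Spalding-Jamieson [11]. We prove the version that we need, but do not claim that ingredient as new.

Section II defines the algorithms and the graph parameters. Section III determines the order of $\tau_{\rm ADMM}$. Section IV compares it with $\tau_{\rm opt}$, and Section V lists open questions.

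## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes and hop distance $d$. Write $\mathcal N_t(i)=\{j:d(i,j)\le t\}$ and $\mu(A)=|A|/n$. For real- or vector-valued functions on $\mathcal V$, set
$$\langle f,f'\rangle=\frac1n\sum_i f_i\cdot f'_i,\qquad \|f\|^2=\langle f,f\rangle,\qquad \operatorname{sd}(f)=\|f-\bar f\|,$$
where $\bar f$ is the mean of $f$. We call $f$ *Lipschitz* if $|f_i-f_j|\le1$ on every edge. Let $J=\mathbf 1\mathbf 1^\top/n$. Logarithms are natural.

### A. General averaging algorithms

Node $i$ holds $x_i^0\in\mathbb R$, and $x_{\rm ave}$ is the mean of these values. A *distributed algorithm* is any sequence of maps $x^0\mapsto x(t)\in\mathbb R^n$, $t=0,1,\dots$, in which $x_i(t)$ depends only on the initial values in $\mathcal N_t(i)$. It may be nonlinear, know the graph, and use unbounded messages. It has *time constant* $\tau\ge1$ if
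$$\|x(t)-x_{\rm ave}\mathbf 1\|\le5e^{-t/\tau}\|x^0\|\qquad\text{for all }t\text{ and }x^0.\tag{1}$$
Let $\tau_{\rm opt}$ be the infimum of $\tau$ over all distributed algorithms. Replacing 5 by a larger constant changes only the numerical constants below.

### B. ADMM-based algorithms

Choose $a_i>0$ with $\sum_ia_i=n$, a finite family $\mathcal F$ of node sets, and weights $W_{i,F}>0$ for $i\in F\in\mathcal F$. Following [5], consider
$$\begin{aligned}\underset{x,z}{\text{minimize}}\quad&\sum_i\tfrac12a_i\,(x_i-x_i^0/a_i)^2\\ \text{subject to}\quad&\sqrt{W_{i,F}}\,(x_i-z_F)=0,\quad i\in F\in\mathcal F.\end{aligned}\tag{2}$$
In the *edge-variable* formulation, each $F$ is an edge or a single node. Single nodes act as self-loops and implement the map $X\mapsto(I+X)/2$ used in [5]. In the *node-variable* formulation, each $F$ is contained in some $\mathcal N_1(i)$. A zero weight corresponds to an omitted constraint.

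Fix a step-size $\rho>0$ and a relaxation parameter $\alpha\in(0,2]$. Define $Q=\operatorname{diag}(a)$, a diagonal matrix $D$, and a symmetric matrix $B$ by
$$D_{ii}=\rho\sum_{F\ni i}W_{i,F},\qquad B_{ij}=\rho\sum_{F\ni i,j}\frac{W_{i,F}W_{j,F}}{\sum_{l\in F}W_{l,F}}.$$
Then $B_{ij}\ge0$, $B\mathbf 1=D\mathbf 1$, and $B_{ij}=0$ whenever $d(i,j)>2$. Hence $L=D-B$ is a Laplacian:
$$\langle f,Lf\rangle=\frac1n\sum_{i<j}B_{ij}|f_i-f_j|^2.$$

When the auxiliary and dual variables start at zero, the ADMM iterates satisfy $(Q+D)x^1=x^0$, $y^0=0$ and, for $k\ge1$,
$$\begin{aligned}(Q+D)(x^{k+1}-x^k)&=\alpha(2B-D)x^k+\alpha y^{k-1},\\ y^k&=(1-\alpha)y^{k-1}-\alpha Bx^k.\end{aligned}\tag{3}$$
These are equations (7)–(8) of [5], with $y$ multiplied by $\rho$. Assumption 1 of [5] requires $D$ to be a multiple of $Q$. We do not impose it.

An iteration costs one round with edge variables and two with node variables. Thus $x(t)=x^{t+1}$ and $x(t)=x^{\lfloor t/2\rfloor+1}$, respectively. Let $\tau_{\rm ADMM}$ be the infimum of the time constants over both formulations and all choices of $a,\mathcal F,W,\rho,\alpha$.

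### C. Two graph parameters

Define
$$\ell=\max_{\emptyset\ne A,A'\subseteq\mathcal V}\frac{d(A,A')}{\log\dfrac{e}{\mu(A)\mu(A')}},\qquad \sigma=\max_v\ \operatorname{sd}(v),\tag{4}$$
where $v$ ranges over Lipschitz maps into Euclidean spaces of any dimension.

The length $\ell$ is the scale of exponential concentration on the graph, a notion long connected with spectral gaps [12]. The number $\sigma^2$ is the value of the maximum variance unfolding problem, which is dual to fastest mixing in continuous time [13]. Both $\ell$ and $\sigma$ are at most $\operatorname{diam}\mathcal G$. Splitting $\mathcal V$ into two nearly equal parts shows that $\ell\ge1/\log(9e/2)>1/3$.

## III. Analysis of the best ADMM time constant

We begin with the consequences of (4) that both bounds use.

**Lemma 1:** (a) Let $f$ be a real Lipschitz function with median $m$, and let $0<\kappa\le1/25$. Then
$$\|e^{\kappa|f-m|/\ell}-1\|\le5\kappa,\qquad\|f-m\|\le5\ell.$$

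(b) If $\sigma\ge100\ell$, there is a Lipschitz map $u$ with $\max_i|u_i|\le\sigma$ and $\operatorname{sd}(u)\ge0.9\sigma$. At least one fifth of the $n^2$ ordered pairs satisfy $|u_i-u_j|\ge\sigma$.

*Proof:* (a) Apply (4) to $\{f\le m\}$ and $\{f\ge m+s\ell\}$, and then do the same for $-f$. This gives $\mu\{|f-m|\ge s\ell\}\le4e^{1-s}\le11e^{-s}$. Therefore
$$\|e^{\kappa|f-m|/\ell}-1\|^2\le\int_0^\infty22\kappa e^{\kappa s}(e^{\kappa s}-1)e^{-s}\,ds=\frac{22\kappa^2}{(1-2\kappa)(1-\kappa)}\le25\kappa^2.$$
The second inequality follows from $e^x-1\ge x$.

(b) Let $v$ attain $\sigma$, with $\bar v=0$, and let $m$ be a median of $f=|v|$. Since $\|f\|=\sigma$, part (a) gives $|\sigma-m|\le5\ell$. Hence $\|f-\sigma\|\le10\ell\le\sigma/10$.

Let $u_i$ be the projection of $v_i$ onto the ball of radius $\sigma$. Then $u$ is Lipschitz and $\|u-v\|\le\sigma/10$, so $\operatorname{sd}(u)\ge0.9\sigma$. The numbers $|u_i-u_j|^2$ are at most $4\sigma^2$ and have mean at least $1.62\sigma^2$. A fraction at least $0.62/3>1/5$ of them are therefore at least $\sigma^2$. ∎

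We select edge weights by the quasi-convex program
$$\begin{aligned}\underset{\gamma,c}{\text{maximize}}\quad&\gamma\\ \text{s.t.}\quad&c_{ij}\ge0,\qquad\sum_{\{i,j\}\in\mathcal E}c_{ij}=1,\\ &\sum_{\{i,j\}\in\mathcal E}c_{ij}\Big[(f_i-f_j)^2-\gamma\big(f_i^2+f_j^2+2\|f\|^2\big)\Big]\ge0\quad\forall f\perp\mathbf 1.\end{aligned}\tag{5}$$
For fixed $\gamma$, the last constraint is a linear matrix inequality. It is the second-eigenvalue constraint of program (12) in [5], with the additional term $2\|f\|^2$. This term will let us keep every $a_i$ away from zero. As in [13], [14], we study the program through the embeddings that form its dual.

**Lemma 2:** Program (5) is feasible with $\gamma=\big(50(\ell+\sigma)\big)^{-2}$.

*Proof:* Suppose that it is not. The left side of the last constraint is bilinear in $c$ and $ff^\top$. Apply the minimax theorem to the simplex of weights and the compact convex set
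$$\{X\succeq0:\ X\mathbf 1=0,\ \operatorname{tr}X=n\}.$$
Writing the resulting $X$ as a Gram matrix, we obtain vectors $v_i$ with $\bar v=0$, $\|v\|=1$ and
$$|v_i-v_j|^2<\gamma\big(|v_i|^2+|v_j|^2+2\big)\qquad\text{on every edge.}\tag{6}$$

Append a coordinate and pass to polar form, writing $(v_i,1)=h_i\theta_i$ with $h_i\ge1$ and $|\theta_i|=1$. For an edge, put $\delta=\log h_i-\log h_j$. Since
$$|v_i-v_j|^2=(h_i-h_j)^2+h_ih_j|\theta_i-\theta_j|^2,$$
dividing (6) by $h_ih_j$ gives
$$(1-\gamma)(2\cosh\delta-2)+|\theta_i-\theta_j|^2<2\gamma.$$
We have $\gamma\le1/2$ and $2\cosh\delta-2\ge\delta^2$. It follows that both $(\log h)/(2\sqrt\gamma)$ and $\theta/\sqrt{2\gamma}$ are Lipschitz.

The angular part therefore satisfies $\operatorname{sd}(\theta)\le\sqrt{2\gamma}\,\sigma$. For the radial part, let $h_0$ be a median of $h$. Then $h_0\le2$, because $\|h\|^2=2$. Lemma 1(a) with $\kappa=2\sqrt\gamma\,\ell\le1/25$ gives $\|h-h_0\|\le10\sqrt\gamma\,\ell h_0$. Consequently,
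$$1=\operatorname{sd}(h\theta)\le\|h\theta-h_0\bar\theta\|\le\|h-h_0\|+h_0\operatorname{sd}(\theta)\le20\sqrt\gamma(\ell+\sigma)=\tfrac25,$$
a contradiction. ∎

By a *lazy chain on* $\mathcal G$ we mean a stochastic matrix $P$ with $P_{ii}\ge1/2$ whose off-diagonal entries vanish outside $\mathcal E$. Given a feasible point of (5) with $\gamma>0$, and $\varepsilon\in(0,1/2]$, put $c(i)=\sum_jc_{ij}$ and
$$a_i=1-\varepsilon+\frac{\varepsilon n\,c(i)}2,\qquad P_{ij}=\frac{\varepsilon n\,c_{ij}}{4a_i}\quad(i\ne j).\tag{7}$$
This defines a lazy chain that is reversible with stationary distribution $a/n$. For $f\perp\mathbf 1$,
$$\sum_{\{i,j\}\in\mathcal E}a_iP_{ij}(f_i-f_j)^2\ge\frac{\varepsilon\gamma}2\sum_i\Big(1+\frac{n\,c(i)}2\Big)f_i^2\ge\frac{\varepsilon\gamma}{2(1-\varepsilon)}\min_m\sum_ia_i(f_i-m)^2.$$
The two ends of this inequality do not change when a constant is added to $f$. Hence
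$$\operatorname{gap}(P)\ge\frac{\varepsilon\gamma}{2(1-\varepsilon)}.\tag{8}$$

The next lemma converts such a chain into an ADMM algorithm. The parameters are those of case C1 in [5, Theorem 1], and the transient estimate follows the classical analysis of second-order iterations [15].

**Lemma 3:** Let $P$ be a lazy reversible chain on $\mathcal G$ with stationary distribution $a/n$, where every $a_i\ge1/2$. Let $0<g\le1/8$ be a lower bound on its gap. In the edge-variable formulation, give both ends of edge $\{i,j\}$ the weight $a_iP_{ij}$, give the loop at $i$ the weight $a_iP_{ii}$, and take
$$\alpha=2,\qquad\rho=\big(1-(1-g)^2\big)^{-1/2}.$$
Then (1) holds with $\tau=2/\sqrt g$.

*Proof:* Here $D=\rho Q$ and $B=\rho Q(I+P)/2$. Put $\beta=\rho/(1+\rho)$ and $\phi=\beta(1-g)$. Then
$$\phi^2=2\beta-1=\frac{1-1/\rho}{1+1/\rho}.$$
Since $\sqrt g\le1/\rho\le1/2$, we have $1/2\le\phi\le e^{-\sqrt g}$.

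Let $\tilde x=Q^{-1}x^0$. Eliminating $y$ from (3) gives
$$x^1=(1-\beta)\tilde x,\qquad x^2=(I+2\beta P)x^1,\qquad x^{k+2}=2\beta Px^{k+1}-\phi^2x^k.$$
Thus $x^{t+1}=p_t(P)\tilde x$, where $p_t(1)=1-\beta\phi^{2t}$ and
$$p_t(\lambda)=\frac{1-\phi^2}2\left[\phi^tU_t\Big(\frac\lambda{1-g}\Big)+\phi^{t-1}U_{t-1}\Big(\frac\lambda{1-g}\Big)\right].$$
Here $U_t$ is the Chebyshev polynomial of the second kind and $U_{-1}=0$. We have $|U_t|\le t+1$ on $[-1,1]$. So, for $0\le\lambda\le1-g$,
$$|p_t(\lambda)|\le\phi^t\Big(\frac12+\frac94(1-\phi)t\Big)\le\frac52\phi^{t/2},$$
where the last step uses $(1-\phi)t\phi^{t/2}\le2/e$. The same final bound holds for $|p_t(1)-1|$.

The matrix $P$ is self-adjoint for the norm $\|f\|_a^2=\langle f,Qf\rangle$, and the component of $\tilde x$ along $\mathbf 1$ is $x_{\rm ave}\mathbf 1$. Using $a_i\ge1/2$ twice,
$$\|x^{t+1}-x_{\rm ave}\mathbf 1\|\le\sqrt2\cdot\tfrac52\phi^{t/2}\|\tilde x\|_a\le5e^{-t\sqrt g/2}\|x^0\|.\qquad∎$$

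We turn to lower bounds. The first is a standard indistinguishability argument and applies to every algorithm.

**Lemma 4:** $\tau_{\rm opt}\ge\ell/3$.

*Proof:* Let $A,A'$ be disjoint and nonempty, and let $t=d(A,A')-1$. The inputs $\pm\mathbf 1_{A'}$ produce the same outputs on $A$ at time $t$, while their averages are $\pm\mu(A')$. For one of the two inputs, the squared error is therefore at least $\mu(A)\mu(A')^2$.

Since $\|\mathbf 1_{A'}\|^2=\mu(A')$, inequality (1) gives $\sqrt{\mu(A)\mu(A')}\le5e^{-t/\tau}$. As $\tau\ge1$, it follows that
$$d(A,A')\le3\tau\log\frac{e}{\mu(A)\mu(A')}.\qquad∎$$

The second bound is specific to ADMM. Without Assumption 1 of [5], the matrices in (3) need not be simultaneously diagonalizable. We work instead with a discounted average of the iterates, which solves a symmetric linear system.

**Lemma 5:** Suppose that an ADMM algorithm of Section II-B has time constant $\tau$, and put $M=20\tau$. Then
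$$\langle f,Lf\rangle\ge\operatorname{sd}(f)^2/M\tag{9}$$
for all real- or vector-valued $f$. Moreover, some $w\in\mathbb R^n$ satisfies
$$\|w-\mathbf 1\|\le0.1,\qquad\langle w,Lw\rangle\le0.11/M,\qquad\langle w,Dw\rangle\le12M.\tag{10}$$

*Proof:* In either formulation, $\|x^k-x_{\rm ave}\mathbf 1\|\le5e^{-(k-1)/\tau}\|x^0\|$. For $s>0$, let $\zeta=1/(1+\alpha s)$ and
$$\hat x=(1-\zeta)\sum_{k\ge1}\zeta^{k-1}x^k,\qquad\hat y=(1-\zeta)\sum_{k\ge1}\zeta^{k-1}y^{k-1}.$$
Both series converge, since $x^k$ is bounded and $y^k$ grows at most linearly. Multiply (3) by $\zeta^k$, sum over $k$, and use $1-\zeta=\alpha s\zeta$. This yields
$$\hat y=-\frac{B\hat x}{1+s},\qquad(Q+D)\hat x-x^0=\frac{(2B-D)\hat x+\hat y}s.$$
Substituting $B=D-L$, we find $H_s\hat x=x^0$, where
$$H_s=Q+\frac s{1+s}D+\frac{1+2s}{s(1+s)}L\succ0.$$
Since $1-\zeta\le2s$ and $\sum_{t\ge0}e^{-t/\tau}\le2\tau$, the error bound gives the operator norm estimate
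$$\|H_s^{-1}-J\|\le Ms.\tag{11}$$

For nonzero $f\perp\mathbf 1$, the Cauchy–Schwarz inequality and (11) give
$$\|f\|^4\le\langle f,H_sf\rangle\langle f,H_s^{-1}f\rangle\le M\|f\|^2\langle f,sH_sf\rangle.$$
As $s\to0$ we have $sH_s\to L$. This proves (9) for real $f$, and summing over coordinates proves it for vector-valued $f$.

Now take $s=1/(10M)$ and $w=H_s^{-1}\mathbf 1$. By (11), $\|w-\mathbf 1\|\le0.1$, and so $\langle w,H_sw\rangle=\langle w,\mathbf 1\rangle\le1.1$. Each of the three terms of $H_s$ is positive semidefinite. Hence $\langle w,Lw\rangle\le1.1s$ and $\langle w,Dw\rangle\le1.1(1+1/s)\le12M$. ∎

**Theorem 1:** For every connected graph,
$$\frac{\ell+\sigma}{323}\le\tau_{\rm ADMM}\le150(\ell+\sigma).$$
The upper bound is achieved by the edge-variable formulation with symmetric weights, self-loops, $\alpha=2$, $D=\rho Q$ and $a_i\ge1/2$.

*Proof:* For the upper bound, take $\gamma$ from Lemma 2 and $\varepsilon=1/2$ in (7). By (8), Lemma 3 applies with $g=\gamma/2$. It gives $\tau=100\sqrt2\,(\ell+\sigma)$.

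For the lower bound, consider an ADMM algorithm with time constant $\tau$. Lemma 4 gives $\ell\le3\tau$, so it suffices to show $\sigma\le320\tau$. This is immediate if $\sigma<100\ell$.

Otherwise, take $u$ from Lemma 1(b) and $w$ from Lemma 5, and set $f_i=w_iu_i$. Then $\|f-u\|\le0.1\sigma$, so $\operatorname{sd}(f)\ge0.8\sigma$. Whenever $B_{ij}>0$ we have $|u_i-u_j|\le2$, and therefore
$$|f_i-f_j|^2=|w_i(u_i-u_j)+(w_i-w_j)u_j|^2\le8w_i^2+2\sigma^2(w_i-w_j)^2.$$
Summing with weights $B_{ij}$ and applying (9) and (10),
$$\frac{0.64\sigma^2}M\le\langle f,Lf\rangle\le8\langle w,Dw\rangle+2\sigma^2\langle w,Lw\rangle\le96M+\frac{0.22\sigma^2}M.$$
Thus $\sigma\le16M=320\tau$. ∎

**Corollary 1:** For $0<\varepsilon\le1/2$, let $g_\varepsilon$ be the supremum of the spectral gaps of lazy reversible chains on $\mathcal G$ whose stationary probabilities are all at least $(1-\varepsilon)/n$. There is an absolute constant $C$ such that
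$$\frac{\varepsilon}{5000(\ell+\sigma)^2}\le g_\varepsilon\le\frac C{(\ell+\sigma)^2}.$$

*Proof:* The lower bound follows from Lemma 2 and (8). For the upper bound, any admissible chain has gap at most 1. Apply Lemma 3 with $g=\operatorname{gap}(P)/8$, and then Theorem 1. ∎

We add three remarks.

(1) Theorem 1 bounds the value of the remaining design choices. Asymmetric weights, node variables, other relaxation parameters and the removal of Assumption 1 together improve the time constant of our construction by at most an absolute factor.

(2) Under Assumption 1, rescaling the data is essential. Take two equal stars and join their centers by a path with three edges. The diameter is 5, so $\tau_{\rm ADMM}=O(1)$. Now require $Q=I$ and $D=\delta I$, as in [5, Lemma 1] with unscaled data. Let $f=\pm1$ on the two halves. Only two nodes of each half are within distance 2 of the other half, so (9) gives $1/M\le8\delta/n$. From (10) we get $0.81\delta\le12M$. Hence every such algorithm, in either formulation, has $\tau=\Omega(\sqrt n)$.

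(3) Neither $\sigma$ nor the diameter determines the answer. Build an $n$-node graph by attaching a path with $\lfloor n^{1/3}\rfloor$ edges to the center of a star. The mean squared distance to the center is at most 2, so $\sigma\le\sqrt2$. If two sets are at distance at least 3, one of them lies in the path and has measure at most $n^{-2/3}$. This gives $\ell=O(n^{1/3}/\log n)$, and the star's leaves together with the far end of the path give a matching lower bound. Thus $\tau_{\rm ADMM}=\Theta(\operatorname{diam}\mathcal G/\log n)$.

## IV. Comparison with general algorithms

Theorem 1 and Lemma 4 give
$$\frac{\tau_{\rm ADMM}}{\tau_{\rm opt}}\le450\Big(1+\frac\sigma\ell\Big).\tag{12}$$
We first bound $\sigma/\ell$, and then construct graphs on which a linear iteration gains the full factor.

### A. The largest possible gain

The next lemma is a form of the optimal average distortion bound of [11]. Our proof uses the chaining idea of Arora, Rao and Vazirani [16], tracked through expected Gaussian maxima as in [17]. It is applied at a scale of small volume growth, in the spirit of [18].

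**Lemma 6:** There is an absolute constant $C$ such that $\sigma\le C\ell\sqrt{\log n/\log\log n}$ for every connected graph with $n\ge3$ nodes.

*Proof:* Put $\eta=1/200$, $r=12\ell$ and $\Lambda=\sigma/r$. By (4), any two sets of measure at least $\eta$ are within distance $r$. We may assume $\Lambda\ge144$. Take $u$ from Lemma 1(b), and call $(i,j)$ *far* if $|u_i-u_j|\ge\sigma$.

*Choice of scale.* Let $K$ be the number of radii $r,7r,7^2r,\dots$ that are at most $\sigma/12$. Then $K\ge\log_7(\Lambda/12)\ge(\log\Lambda)/4$. For each node $i$, the sum of $\log(|\mathcal N_{7R}(i)|/|\mathcal N_R(i)|)$ over these radii $R$ is at most $\log n$. By averaging and Markov's inequality, there is one such $R$ for which
$$S=\{i:|\mathcal N_{7R}(i)|\le e^h|\mathcal N_R(i)|\},\qquad h=\frac{\log n}{\eta K},$$
satisfies $\mu(S)\ge1-\eta$.

Let $T$ be a maximal subset of $S$ with pairwise distances greater than $2R$. For $i\in S$, the set $T\cap\mathcal N_{2R}(i)$ is nonempty. The balls $\mathcal N_R(p)$ with $p\in T\cap\mathcal N_{3R}(i)$ are disjoint and satisfy
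$$\mathcal N_R(p)\subseteq\mathcal N_{4R}(i)\subseteq\mathcal N_{7R}(p).$$
Each fills at least a fraction $e^{-h}$ of $\mathcal N_{4R}(i)$, so there are at most $e^h$ of them.

*A Gaussian potential.* Let $\xi$ be a standard Gaussian vector. For $i\in S$ and $2R\le t\le3R$, define
$$Z_t(i)=\max_{p\in T\cap\mathcal N_t(i)}\xi\cdot u_p,\qquad\Phi(t)=\frac1n\sum_{i\in S}\mathbb E\,Z_t(i).$$
The difference $Z_t(i)-\xi\cdot u_i$ is a maximum of at most $e^h$ centered Gaussians with standard deviations at most $t$. In particular, it is $t$-Lipschitz in $\xi$, and
$$0\le\Phi(t)\le3R\sqrt{2h}.\tag{13}$$

*Growth of the potential.* Fix $t\in[2R,3R-r]$. For given $\xi$, let $q_+$ be the largest number and $q_-$ the smallest number such that
$$\mu\{i\in S:Z_t(i)\ge q_+\}\ge\eta,\qquad\mu\{i\in S:Z_t(i)\le q_-\}\ge2\eta.$$
The nodes farther than $r$ from the first set have measure less than $\eta$. Every other node of $S$ has $Z_{t+r}\ge q_+$, and these include a part of the second set of measure at least $\eta$. Since $Z_{t+r}\ge Z_t$ throughout $S$,
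$$\Phi(t+r)-\Phi(t)\ge\eta\,\mathbb E(q_+-q_-)_+.\tag{14}$$

Consider a far pair $i,j\in S$. As $\xi$ moves in the direction $u_i-u_j$, the difference $Z_t(i)-Z_t(j)$ increases at rate at least $\sigma-2t\ge\sigma/2$. Conditionally on the orthogonal coordinates of $\xi$, the event $|Z_t(i)-Z_t(j)|\le\sigma/25$ thus confines a standard Gaussian to an interval of length at most $4/25$. Its probability is at most $0.08$.

On the other hand, $\{i\in S:q_-\le Z_t(i)\le q_+\}$ has measure at least $1-4\eta$. It contains at least $(1/5-8\eta)n^2=0.16n^2$ far pairs. If $q_+-q_-\le\sigma/25$, the preceding event holds for all of them. By Markov's inequality, this has probability at most $1/2$. Therefore (14) gives
$$\Phi(t+r)-\Phi(t)\ge10^{-4}\sigma.$$

Summing the $R/r$ increments from $2R$ to $3R$ and using (13), we obtain $\Lambda\le3\cdot10^4\sqrt{2h}$. Hence $\Lambda^2\log\Lambda=O(\log n)$, which implies the claim. ∎

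### B. Graphs that attain it

The algorithm that beats ADMM below is a memoryless iteration with signed weights, of the kind allowed in [2]. We obtain its weights from the wave equation, following the localization technique of Cheeger, Gromov and Taylor [19].

**Lemma 7:** There is an absolute constant $c>0$ such that, for every sufficiently large $n$, some connected graph on $n$ nodes has $\tau_{\rm opt}\le2$ and $\sigma\ge c\sqrt{\log n/\log\log n}$.

*Proof:* Let $m$ be the largest integer with $\lceil\sqrt m\rceil^m\le n$, so that $m=\Omega(\log n/\log\log n)$. Divide the flat torus $\mathbb R^m/\mathbb Z^m$ into cubes of side $1/\lceil\sqrt m\rceil$. Each has diameter at most 1 and volume at least $1/n$.

List the cubes so that consecutive ones touch. Going through the list, cut the torus into cells $\Omega_1,\dots,\Omega_n$ of volume $1/n$, each contained in two consecutive cubes. The cells have diameter at most 2. Join $i$ and $j$ when $\Omega_i$ and $\Omega_j$ are at distance at most $1/3$.

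For a function $f$ on the torus, let $\psi$ solve $\psi_{tt}=\nabla^2\psi$ with $\psi(0)=0$ and $\psi_t(0)=f$. Put $\mathcal Sf=3\psi(1/3)$. The operator $\mathcal S$ multiplies the Fourier coefficient at $\omega\in\mathbb Z^m$ by
$$\frac{\sin(2\pi|\omega|/3)}{2\pi|\omega|/3}.$$
It is thus self-adjoint on $L^2$, fixes constants, and has norm at most $3/(2\pi)<1/2$ on functions of mean zero. Waves propagate at speed at most one [19], so $\mathcal Sf$ is supported within distance $1/3$ of the support of $f$.

Define $\Psi_{ij}=n\int_{\Omega_i}\mathcal S\mathbf 1_{\Omega_j}$. This entry vanishes for distinct nonadjacent nodes. The matrix $\Psi$ is the compression of $\mathcal S$ to functions that are constant on cells. It is therefore symmetric, with $\Psi\mathbf 1=\mathbf 1$ and $\|\Psi-J\|\le1/2$. The distributed algorithm $x(t)=\Psi^tx^0$ has error at most $2^{-t}\|x^0\|$. Hence the graph is connected and $\tau_{\rm opt}\le2$.

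To bound $\sigma$, consider
$$\Gamma(z)=\frac1{2\pi}(\cos2\pi z_l,\ \sin2\pi z_l)_{l=1}^m.$$
This map is 1-Lipschitz on the torus, has mean zero, and has constant length $\sqrt m/(2\pi)$. Let $v_i$ be its average over $\Omega_i$. Then $\bar v=0$ and $|v_i|\ge\sqrt m/(2\pi)-2$. On every edge, $|v_i-v_j|\le2+\frac13+2<5$. Thus $\sigma\ge(\sqrt m/(2\pi)-2)/5$. ∎

**Theorem 2:** There are absolute constants $c,C>0$ such that, for all sufficiently large $n$,
$$c\sqrt{\frac{\log n}{\log\log n}}\le\max_{\mathcal G}\frac{\tau_{\rm ADMM}}{\tau_{\rm opt}}\le C\sqrt{\frac{\log n}{\log\log n}},$$
where the maximum is over connected graphs on $n$ nodes. On every connected planar graph, $\tau_{\rm ADMM}\le C\tau_{\rm opt}$.

*Proof:* The upper bound follows from (12) and Lemma 6. The lower bound follows from Lemma 7 and Theorem 1.

For planar graphs we use a theorem of Rabinovich [20]. It provides an absolute constant $C_0$ such that every connected planar graph has a real Lipschitz function $f$ with
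$$\sum_{i,j}d(i,j)\le C_0\sum_{i,j}|f_i-f_j|.$$
By Lemma 1(a), the right side is at most $10C_0\ell n^2$. If $\sigma\ge100\ell$, Lemma 1(b) shows that the left side is at least $\sigma n^2/5$. Hence $\sigma\le\max\{100,50C_0\}\,\ell$, and (12) applies. ∎

The ratio is also bounded whenever two sets, each containing a fixed fraction of the nodes, are separated by a fixed fraction of the diameter. In that case $\sigma\le\operatorname{diam}\mathcal G=O(\ell)$. Grids of any fixed dimension are examples.

## V. Conclusions and Future Work

Under the uniform error criterion (1), the best tuning of the ADMM family of [5] has time constant $\Theta(\ell+\sigma)$ on every connected graph. A modification of the weight program of [5] attains this order, and it multiplies no initial value by more than two. Leaving the family gains at most a factor of order $\sqrt{\log n/\log\log n}$, and this order is attained.

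The numerical constants have not been optimized, and program (5) requires knowledge of the whole graph. The lower bound in terms of $\sigma$ assumes constant parameters and zero initialization, and we do not know whether it survives without these restrictions. We also leave open whether $\tau_{\rm opt}=\Theta(\ell)$ on every graph. If so, (12) would give the order of the possible gain for each graph individually.
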